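# ON THE LIMITS OF SMOOTHING THE BOOTSTRAP IN $L^1$ REGRESSION

Claude

*Autonomous unpublished manuscript*

A bootstrap smoothed by an $r$th-order kernel estimates the variance of a sample quantile with relative error $n^{-r/(2r+1)}$, the rate of density estimation. We determine how far this rate can be improved in $L^1$ regression. The model has $d$ standard normal covariates and no intercept, and $d/n$ is at most a small constant. The errors are independent of the covariates, have bounded fourth moment, and have a density with $r\ge2$ bounded derivatives which is bounded below at the origin. We show that the minimax relative error for the exact variance of the $L^1$ estimator is of order $\min\{n^{-r/(2r+1)},(nd)^{-1/4}\}$, and that resampling from a proper density attains it. When $n^{(2r-1)/(2r+1)}\ll d\ll n$, we also find the local minimax constant at densities whose logarithm has a bounded second derivative. It depends only on the efficiency of the median.

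*AMS subject classifications.* Primary 62G05; secondary 62G09, 62J05.

*Key words and phrases.* Bootstrap, deconvolution, $L^1$ regression, minimax lower bound, smoothing, variance estimation.

**1. Introduction.** The ordinary bootstrap estimates the variance of a sample quantile with relative error $n^{-1/4}$ [Hall and Martin (1988)]. Hall, DiCiccio and Romano (1989) reduced the error to $n^{-r/(2r+1)}$ by smoothing, and presented the quantile as a prototype for problems such as $L^1$ regression. For a fixed number of covariates, De Angelis, Hall and Young (1993) obtained a corresponding improvement, from $n^{-1/4}$ to $n^{-2/5}$, in approximating the distribution of the $L^1$ estimator. These are the rates for estimating a density at a point, which cannot be bettered in that problem [Farrell (1972)]. Coming close to $n^{-1/2}$ in this way requires many derivatives and a kernel with negative values.

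The bootstrap, however, aims at the *exact* variance, and only the limiting variance is a function of the density at one point. We ask whether the exact variance can be estimated more accurately than its limit, and if so by how much.

We answer this for $d$ standard normal covariates, no intercept and small $d/n$, under the conditions (2.1) on the errors. There is a critical dimension,
$$d^*\equiv n^{(2r-1)/(2r+1)}.$$
For $d\le d^*$, no estimator improves uniformly on the rate $n^{-r/(2r+1)}$. For $d\ge d^*$ the best rate is $(nd)^{-1/4}$, which reaches $n^{-1/2}$ when $d$ is a small multiple of $n$. In that range two derivatives and a nonnegative kernel suffice. When $d^*\ll d\ll n$, the local minimax mean squared relative error at a sufficiently regular density is asymptotic to
$$4\{\pi(1-\mathrm{eff})\,nd\}^{-1/2},$$
where eff is the efficiency of the median, defined at (3.2).

Here is an informal explanation. The error in the fitted values is roughly normal, with standard deviation of order $(d/n)^{1/2}$. The exact variance depends on the error density only after convolution with this normal law. Residuals are blurred by a normal law too, but the blur is narrower if they come from a fit more efficient than $L^1$. The difference between the two variances can be spent on smoothing at no cost in bias.

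When $d/n$ has a positive limit, the limiting risk of robust regression estimators is given by a pair of equations due to El Karoui, Bean, Bickel, Lim and Yu (2013); see Donoho and Montanari (2016) and Thrampoulidis, Abbasi and Hassibi (2018). We need an error bound for these equations that is uniform in $d$, and we prove one. El Karoui and Purdom (2018) showed that standard bootstraps fail in that regime, and proposed deconvolution and leave-one-out residuals as remedies. Our estimator uses both ideas. Bellec and Koriyama (2025) estimate the risk consistently for losses with a Lipschitz derivative, which excludes absolute loss. These papers allow larger $d/n$ than we do, but do not address the best possible accuracy of a variance estimate.

Section 2 defines the estimator, Section 3 states the theorems, and Section 4 proves them.

**2. The smoothed bootstrap.** We observe independent pairs $(x_i,Y_i)$, $1\le i\le n$, with
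$$Y_i=x_i^T\beta+\varepsilon_i .$$
Here $x_i$ is standard normal in $\mathbb R^d$, and $\varepsilon_i$ is independent of $x_i$ with density $f$. A known covariance matrix reduces to this case. Let $\hat\beta$ minimize $\sum|Y_i-x_i^T\beta|$. Since $\hat\beta-\beta$ is spherically symmetric, each coordinate of $\hat\beta$ has exact variance
$$\sigma^2(f)\equiv d^{-1}E|\hat\beta-\beta|^2 .$$

Fix an integer $r\ge2$, and let $\mathcal F$ be the class of $r$ times continuously differentiable densities with
$$f(0)\ge L^{-1},\qquad \max_{0\le j\le r}\sup|f^{(j)}|\le L,\qquad \int x^4f(x)\,dx\le L. \tag{2.1}$$
We take $L$ so large that the standard normal density $\phi$ satisfies these inequalities strictly. Write $\phi_t$ for the $N(0,t)$ density, and put
$$\kappa\equiv d/n,\qquad h\equiv\max\{\kappa^{1/2},n^{-1/(2r+1)}\},\qquad \delta_n\equiv(nh)^{-1/2}=\min\{n^{-r/(2r+1)},(nd)^{-1/4}\}.$$

Suppose $f$ is known to lie in $\mathcal G\subseteq\mathcal F$. We first need a score function that outperforms the sign function. Let $\psi$ be Lipschitz, with $\psi(0)=0$ and $\psi'$ of bounded support, and put $V_\psi(f)\equiv\int\psi^2f/(\int\psi'f)^2$. We require that for some $0<\gamma<\frac14$ and all $f\in\mathcal G$,
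$$\int\psi'f\ge\gamma,\qquad (1-2\gamma)^{-1}V_\psi(f)+3\gamma\le\{2f(0)\}^{-2}. \tag{2.2}$$
This is possible for $\mathcal G=\mathcal F$. Indeed, Huber's function $\psi(x)=\max\{-1,\min(x/c,1)\}$ satisfies
$$\int\psi'f=2f(0)+O(c^2),\qquad \int\psi^2f=1-\tfrac43cf(0)+O(c^3)$$
uniformly over $\mathcal F$, so it suffices to take first $c$ and then $\gamma$ small.

Divide the sample into two blocks of size $\lfloor\gamma n\rfloor$ and a main block containing the other $k$ observations. Let $\beta_0$ be the least squares estimate from the first block, and put $e_i\equiv Y_i-x_i^T\beta_0$. Let $\hat\alpha$ and $\hat\nu$ be the averages of $\psi'(e_i)$ and $\psi(e_i)^2$ over the second block. With $i$ and $j$ ranging over the main block, define
$$\tilde\beta_i\equiv\beta_0+(k\hat\alpha)^{-1}\sum_{j\ne i}x_j\psi(e_j),\qquad w_i\equiv Y_i-x_i^T\tilde\beta_i,\qquad \hat\tau\equiv\frac{d\hat\nu}{k\hat\alpha^2}.$$
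Thus $\tilde\beta_i$ is a leave-one-out version of a one-step estimator [Bickel (1975)], and $\hat\tau$ estimates its squared error. For a kernel $H$, put
$$\hat g_H(x)\equiv k^{-1}\sum_iH(x-w_i).$$

If $d\ge d^*$, take $H=\phi_{\gamma\kappa}$. If $d<d^*$, take $H=\phi_{\gamma\kappa}*\{h^{-1}K(\cdot/h)\}$, where $K$ is a smooth, compactly supported $r$th-order kernel. In either case $\hat g_H$ estimates $f*\phi_{\bar\tau}$, where $\bar\tau\equiv\hat\tau+\gamma\kappa$. Let $\hat f$ minimize
$$\int|\hat g_H-g*\phi_{\bar\tau}|\,\phi_{2L^2\kappa} \tag{2.3}$$
over $g\in\mathcal G$, to within $n^{-1}$. Choosing from a countable dense subset makes $\hat f$ measurable. If $\hat\alpha=0$, let $\hat f$ be a fixed member of $\mathcal G$.

The smoothed bootstrap estimate is $\sigma^2(\hat f)$. It is the variance of the $L^1$ estimator when errors are drawn from the proper density $\hat f$ and covariates from their normal law.

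**3. Results.** Let $Z$ be standard normal and independent of an error $\varepsilon$. Define $a=a(f)$ and $b=b(f)$ by
$$P(|W|\le\kappa a)=\kappa,\qquad E\min(W^2,\kappa^2a^2)=\kappa^2b,\qquad W\equiv\varepsilon+(\kappa b)^{1/2}Z. \tag{3.1}$$
These are the equations of El Karoui et al. (2013) for absolute loss. By Lemma 4.1, for small $\kappa$ they have exactly one solution in $[(4L)^{-1},L]\times[(8L^2)^{-1},L^2]$, and we always mean that one.

THEOREM 3.1. *There are positive constants $\kappa_0,n_0,C$, depending only on $r$ and $L$, such that for $n\ge n_0$, $1\le d\le\kappa_0n$ and $f\in\mathcal F$,*
$$|n\sigma^2(f)-b(f)|\le Cn^{-1/2}.$$

Define the minimax risk
$$\mathcal R(\mathcal G)\equiv\inf_{\hat\sigma^2}\ \sup_{f\in\mathcal G,\ \beta\in\mathbb R^d}E\{\hat\sigma^2/\sigma^2(f)-1\}^2,$$
where the infimum is over all estimators.

THEOREM 3.2. *There are positive constants $\kappa_0,n_0,c,C$, depending only on $r$ and $L$, such that for $n\ge n_0$ and $1\le d\le\kappa_0n$,*
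$$c\,\delta_n^2\le\mathcal R(\mathcal F)\le C\delta_n^2 .$$
*The lower bound holds even if $\beta$ is known. The upper bound is attained by $\sigma^2(\hat f)$, constructed with $\mathcal G=\mathcal F$.*

The limiting variance $\{4nf(0)^2\}^{-1}$ cannot be estimated uniformly with relative error of smaller order than $n^{-r/(2r+1)}$, even from the errors themselves. Hence for $d\gg d^*$ the exact variance is strictly easier to estimate. Since $d^*$ increases with $r$, the procedure designed for $r=2$ is already rate optimal whenever $d\ge d^*$.

Next let $f_0$ be a positive member of $\mathcal F$ which satisfies (2.1) strictly and has $(\log f_0)''$ bounded. Normal and logistic densities qualify for large $L$. The Fisher information $I\equiv\int f_0'^2/f_0=-\int(\log f_0)''f_0$ is finite. Put
$$\mathrm{eff}\equiv4f_0(0)^2/I. \tag{3.2}$$
When $f_0$ has median zero, this is the usual efficiency of the sample median. The Cauchy–Schwarz inequality applied to $2f_0(0)=-\int\operatorname{sgn}(x)f_0'(x)\,dx$ gives $\mathrm{eff}<1$, strictly because $f_0'/f_0$ is continuous. Let $\mathcal F_\eta\equiv\{f\in\mathcal F:\sup|f-f_0|\le\eta\}$.

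THEOREM 3.3. *If $f_0$ is as above, $d/d^*\to\infty$ and $d/n\to0$, then*
$$\lim_{\eta\downarrow0}\liminf_{n\to\infty}(nd)^{1/2}\mathcal R(\mathcal F_\eta)=\lim_{\eta\downarrow0}\limsup_{n\to\infty}(nd)^{1/2}\mathcal R(\mathcal F_\eta)=\frac{4}{\{\pi(1-\mathrm{eff})\}^{1/2}}.$$

For normal errors the constant is $4(\pi-2)^{-1/2}$. The factor $(1-\mathrm{eff})^{-1/2}$ comes from ignorance of $\beta$, so here the lower bound must let $\beta$ vary. The estimators used for the upper bound are tuned to $f_0$, as a local minimax statement allows.

**4. Technical details.** Throughout, $n$ is large and $\kappa\le\kappa_0$ is small. Constants depend only on $r$ and $L$ and, where the estimator is involved, on $\psi,\gamma,K$. In the proof of Theorem 3.3 they may depend on other fixed choices, but never on $\eta$. For $f\in\mathcal F$, the function $f*\phi_t$ is $L$-Lipschitz and
$$\sup|f*\phi_t-f*\phi_s|\le L\min\{\tfrac12|t-s|,\ |t^{1/2}-s^{1/2}|\}. \tag{4.1}$$

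LEMMA 4.1. *For $f\in\mathcal F$, equations* (3.1) *have a unique solution $(a,b)$ in the stated rectangle, and $b=\{2f(0)\}^{-2}+O(\kappa)$. If $g\in\mathcal F$, $D(u)\equiv\{(g-f)*\phi_{\kappa b}\}(\kappa au)$ and $\|D\|\equiv\sup_{|u|\le1}|D(u)|$, then*
$$\frac{b(g)}{b(f)}-1=-\frac1{f(0)}\int_{-1}^1D(u)\,du+O\{(\kappa+\|D\|)\|D\|\}. \tag{4.2}$$

PROOF. For $j=0,1$ put $A_j\equiv\int_{-1}^1(1-u^2)^j(f*\phi_{\kappa b})(\kappa au)\,du$. Then (3.1) reads
$$(a,b)=\Psi_f(a,b)\equiv\bigl(A_0^{-1},\ A_0^{-2}(1-\kappa A_1/A_0)\bigr).$$
By (4.1), on the rectangle $A_0=2f(0)+O(\kappa)$ and both $A_j$ have Lipschitz constant $O(\kappa)$. So $\Psi_f$ maps the rectangle into itself and is a contraction with constant $O(\kappa)$. This gives the first assertion.

At the fixed point $(a,b)$ of $\Psi_f$ we have $\Psi_g(a,b)-(a,b)=O(\|D\|)$. The second coordinate of this difference is $-2bA_0^{-1}\int_{-1}^1 D+O(\kappa\|D\|+\|D\|^2)$. By the contraction property, the fixed point of $\Psi_g$ is within $O(\kappa\|D\|)$ of $\Psi_g(a,b)$. Formula (4.2) follows. □

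We next find the exact law of $R\equiv|\hat\beta-\beta|$. The starting point is the finite-sample density argument of Koenker and Bassett (1978), used for fixed $d$ by Portnoy (2012). Multiplying each $(x_i,\varepsilon_i)$ by a random sign leaves $R$ unchanged. Symmetrizing $f$ also preserves (2.1) and (3.1), so we may suppose $f$ even.

Let $F$ be the distribution function of $f$, put $m\equiv n-d$, and fix $\theta>0$. For $\rho>0$ put $V\equiv\varepsilon/\rho+Z$ and $P_\rho\equiv P(|V|\le\theta)$. Under $E_\rho$, let $(u_i,z_i)$, $1\le i\le d$, be independent with density
$$\rho\theta P_\rho^{-1}f(\rho z)\phi(z-\theta u),\qquad |u|\le1.$$
This is the law of $(V/\theta,\varepsilon/\rho)$ given $|V|\le\theta$. Let $T$ have density $2(1-P_\rho)^{-1}\{1-F(\rho t)\}\phi(t-\theta)$, and let $q_\rho$ be the density of a sum of $m$ independent copies of $T$. Writing $u,z$ for the $d$-vectors, define
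$$\Delta\equiv\theta^2(m+|u|^2)/d-1,\qquad \Gamma\equiv e^{d\Delta/2}(1+\Delta)^{-(d+1)/2},$$
$$J\equiv d^{-1}\{|z|^2+(u^Tz)^2/m\},\qquad Q\equiv(2\pi m)^{1/2}q_\rho(-u^Tz).$$

LEMMA 4.2. *For even $f\in\mathcal F$ and any fixed $\theta>0$, the density of $R$ is proportional to*
$$\rho^{-1}P_\rho^{\,d}(1-P_\rho)^mE_\rho(\Gamma JQ).$$

PROOF. Take $\beta=0$. Almost surely the minimum is attained at a point $v$ where exactly $d$ residuals vanish. Suppose they are the first $d$, and let $X$ have rows $x_1^T,\dots,x_d^T$. Such a point is a minimizer if and only if
$$S\equiv\sum_{i>d}\operatorname{sgn}(\varepsilon_i-x_i^Tv)x_i=-X^Tu\quad\text{for some }u\in[-1,1]^d,$$
and it is the only minimizer if $u$ is interior. The boundary case has probability zero, because $S$ has a density for each fixed choice of signs. Given $X$, the point $v$ has density $|\det X|\prod_{i\le d}f(x_i^Tv)$. Hence $\hat\beta$ has density
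$$\binom nd\int_{[-1,1]^d}E\Bigl\{(\det X)^2\prod_{i\le d}f(x_i^Tv)\ p_v(-X^Tu)\Bigr\}du,$$
where $p_v$ is the density of $S$ for fixed $v$.

Take $v=(\rho,0,\dots,0)^T$, and let $z$ be the first column of $X$. The first coordinate of $S$ is a sum of $m$ independent variables with density $2\{1-F(\rho t)\}\phi(t)$. Its density at $s$ is therefore $e^{m\theta^2/2}(1-P_\rho)^me^{-\theta s}q_\rho(s)$. The remaining coordinates are independent $N(0,m)$ variables, independent of the first.

Put $N\equiv m+|u|^2$. The corresponding normal factor of $p_v$ turns the law of each remaining column of $X$ into $(2\pi N)^{-1/2}$ times the $N(0,\Sigma)$ law, where $\Sigma^{-1}=\mathrm{Id}+uu^T/m$. For such columns,
$$E\{(\det X)^2\mid z\}=(d-1)!\,\det\Sigma\cdot z^T\Sigma^{-1}z=(d-1)!\,\{m|z|^2+(u^Tz)^2\}/N .$$
Now use $\phi(z_i)e^{\theta u_iz_i}=\phi(z_i-\theta u_i)e^{\theta^2u_i^2/2}$. Normalizing the law of $(u,z)$ produces the factor $\{P_\rho/(\rho\theta)\}^d$, and polar coordinates produce $\rho^{d-1}$. Since $e^{\theta^2N/2}N^{-(d+1)/2}$ is a constant multiple of $\Gamma$, the lemma follows. □

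PROOF OF THEOREM 3.1. Put $\rho_*\equiv(\kappa b)^{1/2}$, choose $\theta=\kappa a/\rho_*$, and write $E_*$ for $E_{\rho_*}$. Equations (3.1) become
$$P_{\rho_*}=\kappa,\qquad\theta^2(m+dE_*u_1^2)=d, \tag{4.3}$$
so that $\kappa\le\theta^2\le2\kappa$. If $g$ is the density of $V$, integration by parts gives
$$E_\rho T=\theta-\frac{2g(\theta)}{1-P_\rho},\qquad E_\rho(u_1z_1)=\theta E_\rho u_1^2+\frac{2g(\theta)}{P_\rho}-\frac1\theta .$$
By (4.3), $M(\rho)\equiv mE_\rho T+dE_\rho(u_1z_1)$ vanishes at $\rho_*$.

Write the density of $R$ as $c_*\rho^{-1}B\,E_\rho(\Gamma JQ)$, where $B\equiv(P_\rho/\kappa)^d\{(1-P_\rho)/(1-\kappa)\}^m$. Put
$$y\equiv\rho/\rho_*,\qquad\ell(y)\equiv y-1-\log y,\qquad\Lambda\equiv d\ell(y),\qquad\omega\equiv\kappa^{1/2}\max(1,y).$$
Elementary bounds on $\ell$ give
$$\kappa^{1/2}d(y-1)^2\le2\omega\Lambda,\qquad\omega\le2\kappa^{1/2}(1+\Lambda). \tag{4.4}$$

Consider first $\rho\le\bar\rho$, where $\bar\rho$ is a small constant, chosen before $\kappa_0$. Then $\omega\le C\bar\rho$. With $U$ uniform on $[-1,1]$ and $p$ any fixed polynomial,
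$$\frac{P_\rho}{2\theta\rho}=Ef\{\rho(Z+\theta U)\},\qquad\frac{g(\theta)}\rho=Ef\{\rho(Z+\theta)\},$$
$$E_\rho\,p(u_1,z_1)=\frac{E[p(U,Z+\theta U)f\{\rho(Z+\theta U)\}]}{Ef\{\rho(Z+\theta U)\}}.$$
All three are $C$-Lipschitz in $\rho$. The first two equal $f(0)+O(\omega)$, and the third equals $Ep(U,Z)+O(\omega)$. We use these facts to treat the four factors in turn.

*The factor $B$.* We have $P_\rho/\kappa=y(1+\epsilon)$ with $\epsilon=O(\kappa^{1/2}|y-1|)$, and $\ell\{y(1+\epsilon)\}-\ell(y)=(y-1)\epsilon+O(\epsilon^2)$. By (4.4),
$$\log B=-d\ell(P_\rho/\kappa)+O\{\kappa d(y-1)^2\}=-\Lambda+O(\omega\Lambda).$$
For small $\bar\rho$, therefore, $B\le e^{-3\Lambda/4}$ and $|B-e^{-\Lambda}|\le C\omega\Lambda e^{-3\Lambda/4}$.

*The factor $J$.* Since $(u^Tz)^2\le d|z|^2$, we have $E_\rho J=1+O(\omega)$ and $E_\rho J^2\le C$.

*The factor $Q$.* We use the following local limit theorem [Bobkov and Götze (2024), Theorem 1.1]. If i.i.d. standardized variables have density at most $M_0$ and third absolute moment $\beta_3$, then the density of the standardized sum of $m$ of them is uniformly within $CM_0^2\beta_3m^{-1/2}$ of $\phi$.

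The density of $T$ is at most $4\phi(t-\theta)$, and its variance is $1+O(\omega)$. Hence $Q\le C$ and
$$Q=\exp\{-(u^Tz+mE_\rho T)^2/(2m)\}+O(\omega).$$
The variable $m^{-1/2}(u^Tz+mE_\rho T)$ has variance $O(\kappa)$. Its mean is
$$m^{-1/2}\{M(\rho)-M(\rho_*)\}=-m^{1/2}(\rho-\rho_*)\{2f(0)+O(\omega)\}=-d^{1/2}(y-1)\{1+O(\omega)\}.$$
Consequently $E_\rho\{Q-e^{-d(y-1)^2/2}\}^2\le C\omega^2$.

*The factor $\Gamma$.* By (4.3), $\Delta=\theta^2(|u|^2/d-E_*u_1^2)$, so $|\Delta|\le2\kappa$ and $|\log\Gamma|\le d\Delta^2+|\Delta|$. Put $\zeta\equiv d^{-1/2}(|u|^2-E_\rho|u|^2)$. Hoeffding's inequality gives $E_\rho e^{\zeta^2}\le C$, and
$$d\Delta^2\le8\kappa^2\{\zeta^2+C\kappa d(y-1)^2\}\le8\kappa^2(\zeta^2+\Lambda).$$
Hence $\{E_\rho(\Gamma-1)^2\}^{1/2}\le C\kappa(1+\Lambda)e^{2\kappa\Lambda}$.

These four estimates, the Cauchy–Schwarz inequality and (4.4) show that for $\rho\le\bar\rho$,
$$|B\,E_\rho(\Gamma JQ)-p_0(y)|\le C\kappa^{1/2}e^{-\Lambda/2},\qquad p_0(y)\equiv y^de^{-d(y^2-1)/2}. \tag{4.5}$$

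Now let $\rho>\bar\rho$. The function $P_\rho$ is nondecreasing and at most $\theta$, so $P_\rho/\kappa\ge c\kappa^{-1/2}$ and
$$B\le e^{-d\ell(P_\rho/\kappa)}\le e^{-c(nd)^{1/2}}.$$
Also $\Gamma\le Ce^{4d\kappa^2}$, $Q\le Cn^{1/2}$ and $E_\rho J\le CE\varepsilon^2/(\rho^2P_\rho)\le Cn$. Thus $B\,E_\rho(\Gamma JQ)\le e^{-c\sqrt n}$. In the same range $\Lambda\ge c(nd)^{1/2}$, so $p_0(y)\le e^{-\Lambda}\le C\kappa^{1/2}e^{-\Lambda/2}$.

Gamma integrals give
$$\int_0^\infty p_0(y)\frac{dy}y\asymp d^{-1/2},\qquad\int_0^\infty(y^2-1)p_0(y)\frac{dy}y=0,$$
$$\int_0^\infty|y^2-1|^je^{-\Lambda/2}\frac{dy}y\le Cd^{-(1+j)/2},\qquad j=0,1.$$
Since the density of $R$ integrates to one, these and (4.5) imply $c_*\le Cd^{1/2}$. They then give
$$E(R^2/\rho_*^2-1;\ R\le n^3)=O(d^{1/2}\kappa^{1/2}d^{-1})=O(n^{-1/2}).$$

Finally, comparing the objective function at $\hat\beta$ and at $\beta$ shows that $R\le2\sum|\varepsilon_i|/s$, where $s$ is the least singular value of the design matrix. The trace of the inverse Gram matrix bounds $s^{-2}$, and it is a sum of $d$ reciprocals of $\chi^2_{n-d+1}$ variables. So $Es^{-4}\le1$ and $ER^4\le16Ln^4$. The event $R>n^3$ therefore contributes $O(n^{-2}\rho_*^{-2})=O(n^{-1})$. As $\rho_*^2/d=b/n$, the theorem is proved. □

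We turn to the estimator, and no longer suppose $f$ even. In the next two lemmas, (2.2) holds and $f\in\mathcal G$. Let $E'$ denote expectation given the first two blocks, and put $R_0\equiv|\beta_0-\beta|$ and $\tau_i\equiv|\tilde\beta_i-\beta|^2$.

LEMMA 4.3. *There is an event $\mathcal E$, determined by the first two blocks, with $P(\mathcal E^c)\le C/n$, on which $R_0\le\kappa^{1/4}$, $\hat\alpha\ge\gamma/2$ and*
$$\hat\tau/\kappa=(1-2\gamma)^{-1}V_\psi(f)+O(\kappa^{1/4}). \tag{4.6}$$
*Moreover, $E\{(\tau_i-\hat\tau)^2;\mathcal E\}\le C/n$.*

PROOF. Let $X_0$ and $\varepsilon^0$ be the design and errors of the first block, whose size is $n_1$. The least singular value of $X_0$ exceeds $n_1^{1/2}-d^{1/2}-t$ with probability at least $1-e^{-t^2/2}$ [Davidson and Szarek (2001)]. Also $|X_0^T\varepsilon^0|^2/|\varepsilon^0|^2$ is $\chi^2_d$, and $P(|\varepsilon^0|^2>2Ln_1)\le C/n$ by Chebyshev's inequality. So, outside probability $C/n$, we have $R_0^2\le C\chi_d^2/n\le\kappa^{1/2}$.

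Let $\alpha,\nu$ be the means of $\hat\alpha,\hat\nu$ given the first block. They are within $CR_0$ of $\int\psi'f$ and $\int\psi^2f$. Let $\mathcal E$ be the event that $R_0\le\kappa^{1/4}$ and $|\hat\alpha-\alpha|,|\hat\nu-\nu|\le n^{-1/4}$. Hoeffding's inequality completes the proof of the first assertion.

Let $z_j$ be the coordinate of $x_j$ along $\beta_0-\beta$. Normal integration by parts gives $E'z_j\psi(e_j)=-\alpha R_0$. The coordinate of $\tilde\beta_i-\beta$ in this direction is thus $R_0\{1-(k-1)\alpha/(k\hat\alpha)\}$ plus a centered average, and its fourth moment on $\mathcal E$ is $O(n^{-2})$. The orthogonal component has squared length $(k\hat\alpha)^{-2}\sum_{j\ne i}\psi(e_j)^2$ times an independent $\chi^2_{d-1}$ variable. On $\mathcal E$ this differs from $\hat\tau$ by $O(\kappa d^{-1/2})=O(n^{-1/2})$ in root mean square. □

LEMMA 4.4. *Let $H$ be a smooth kernel determined by the first two blocks, with $\|H\|_1\le C$. For each $x$,*
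$$\hat g_H(x)=(H*f*\phi_{\hat\tau})(x)+\bar\xi+\zeta,$$
*where $E(\zeta^2;\mathcal E)\le C/n$ and, on $\mathcal E$,*
$$E'\bar\xi^2\le Cn^{-1}(\|H\|_2^2+\kappa\|H'\|_2^2). \tag{4.7}$$
*If $x=0$ and $H=\phi_{s\kappa}$ with $\gamma\le s\le L^2$, then on $\mathcal E$,*
$$E'\bar\xi^2\le k^{-1}\{f(0)+C\kappa^{1/2}\}\|H\|_2^2. \tag{4.8}$$

PROOF. Let $E_i$ integrate out observation $i$. Then $E_iH(x-w_i)=(H*f*\phi_{\tau_i})(x)$. Let $\bar\xi$ be the average of $\xi_i\equiv(1-E_i)H(x-w_i)$. The bound on $\zeta$ follows from (4.1) and Lemma 4.3, and $E'\xi_i^2\le L\|H\|_2^2$.

For $i\ne j$ put $t_{ij}\equiv x_i^Tx_j/(k\hat\alpha)$. The variable $w_{ij}\equiv w_i+t_{ij}\psi(e_j)$ does not involve observation $j$. With $A_{ij}\equiv H(x-w_i)-H(x-w_{ij})$, we have
$$E'\xi_i\xi_j=E'\{(1-E_i)A_{ij}\cdot(1-E_j)A_{ji}\}. \tag{4.9}$$
Indeed, in each omitted product one factor is free of an observation over which the other has mean zero. Further, $|A_{ij}|\le|\psi(e_j)|B_{ij}$, where
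$$B_{ij}^2\equiv t_{ij}^2\int_0^1H'\{x-w_{ij}+ut_{ij}\psi(e_j)\}^2\,du .$$
The argument of $H'$ is $-\varepsilon_i$ plus a quantity free of $\varepsilon_i$. Integrating first over $\varepsilon_i$ gives $E'B_{ij}^2\le C\Theta$, where $\Theta\equiv dn^{-2}\|H'\|_2^2$. This proves (4.7).

For (4.8), note that $\|H'\|_2^2\asymp\kappa^{-3/2}$ and $\Theta\le C\|H\|_2^2/n$. On $\mathcal E$, the length of $\tilde\beta_i-\beta_0$ has conditional $L^4$ norm $O(R_0+\kappa^{1/2})=O(\kappa^{1/4})$. The same holds when its $j$th summand is multiplied by $u\in[0,1]$. In particular $E'\tau_i\le C\kappa^{1/2}$, and (4.1) gives
$$E'\xi_i^2\le\{f(0)+C\kappa^{1/2}\}\|H\|_2^2 .$$

The argument of $H'$ above is $c_u-e_i$, where $c_u$ is free of $\varepsilon_i$ and has $L^4$ norm $O(\kappa^{1/4})$. As $\psi(0)=0$, we have $|\psi(e_i)|\le C(|c_u-e_i|+|c_u|)$. Also $\int t^2H'(t)^2dt\le C\kappa\|H'\|_2^2$ and $E't_{ij}^4\le Cd^2n^{-4}$. By the Cauchy–Schwarz inequality, symmetry in $(i,j)$ and integration over $\varepsilon_i$,
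$$E'|A_{ij}A_{ji}|\le E'\{\psi(e_i)^2B_{ij}^2\}\le C\kappa^{1/2}\Theta .$$
Lastly, (4.1) gives $|E_iA_{ij}|\le C|x_j|/n$, whose mean square is $O(\kappa^{3/2}\Theta)$. So (4.9) is $O(\kappa^{1/2}\Theta)$, and (4.8) follows. □

PROOF OF THEOREM 3.2. The kernel of Section 2 has $\|H\|_2^2\le C/h$ and $\|H'\|_2^2\le C/h^3$. The difference $H*f*\phi_{\hat\tau}-f*\phi_{\bar\tau}$ is zero if $d\ge d^*$, and is $O(h^r)=O(\delta_n)$ otherwise. Put
$$N\equiv\int|(\hat f-f)*\phi_{\bar\tau}|\,\phi_{2L^2\kappa}.$$
By construction, $N$ is at most $n^{-1}$ plus twice the value of (2.3) at $g=f$. Lemma 4.4 and Minkowski's inequality give
$$E(N^2;\mathcal E)\le C\delta_n^2 . \tag{4.10}$$

By (2.2), (4.6) and Lemma 4.1, on $\mathcal E$ we have $\kappa b(f)=\bar\tau+s\kappa$ with $\gamma\le s\le L^2$. For $s,s'\in[\gamma,L^2]$ and $|x|\le L\kappa$, rescaling by $\kappa^{1/2}$ shows that
$$\begin{aligned}\phi_{s\kappa}(x-t)&\le C\phi_{2L^2\kappa}(t),\\ |\phi_{s\kappa}(x-t)-\phi_{s'\kappa}(t)|&\le C(|s-s'|+\kappa^{1/2})\,\phi_{2L^2\kappa}(t).\end{aligned} \tag{4.11}$$
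So Lemma 4.1, with $g=\hat f$, has $\|D\|\le CN$. Together with Theorem 3.1 this gives $|\sigma^2(\hat f)/\sigma^2(f)-1|\le C(N+n^{-1/2})$ on $\mathcal E$. Off $\mathcal E$ the ratio is bounded, because $\hat f\in\mathcal F$. The upper bound follows.

For the lower bound, let $\chi_0$ be smooth with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put
$$\chi(x)\equiv\chi_0(x)-\chi_0(x-10),\qquad g(x)\equiv\phi(x)+c_1\delta_n\chi(x/h).$$
Since $\delta_n\le h^r$, we have $g\in\mathcal F$ for a small constant $c_1$. Also $\int(g-\phi)^2/\phi\le Cc_1^2/n$. Decreasing $c_1$ if necessary, the laws of the data under $\phi$ and $g$, with $\beta=0$, are within $\frac12$ in total variation.

Apply Lemma 4.1 with $f=\phi$. Then $D(u)=c_1\delta_n(\chi*\phi_s)(x)$, where $s=\kappa b/h^2\le2$ and $|x|=|\kappa au/h|\le\frac12$. Hence $\frac14c_1\delta_n\le D(u)\le c_1\delta_n$, and by Theorem 3.1,
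$$|\sigma^2(g)/\sigma^2(\phi)-1|\ge c\delta_n-Cn^{-1/2}=(c-Ch^{1/2})\delta_n .$$
This exceeds $c\delta_n/2$ for small $\kappa_0$ and large $n$. Le Cam's two-point argument completes the proof. □

PROOF OF THEOREM 3.3. Now $h=\kappa^{1/2}$, $\delta_n=(nd)^{-1/4}$ and $n^{-1/2}=o(\delta_n)$. Put $b_0\equiv\{2f_0(0)\}^{-2}$ and $s_0\equiv b_0-I^{-1}=b_0(1-\mathrm{eff})$. The claimed constant is
$$C_0\equiv4f_0(0)^{-1}\|\phi_{s_0}\|_2^2=2f_0(0)^{-1}(\pi s_0)^{-1/2}.$$

*Upper bound.* Choose a smooth, compactly supported $\psi$, with $\psi(0)=0$, close to $-f_0'/f_0$ in $L^2(f_0)$. Then $V_\psi(f_0)$ is close to $I^{-1}$. By the moment bound in (2.1), $V_\psi(f)\to V_\psi(f_0)$ uniformly on $\mathcal F_\eta$ as $\eta\downarrow0$. So (2.2) holds for $\mathcal G=\mathcal F_\eta$ if first $\gamma$ and then $\eta$ are small.

Construct $\hat f$ for this class. With the new kernel $H\equiv\phi_{\kappa b_0-\hat\tau}$, put
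$$\tilde\sigma^2\equiv\sigma^2(\hat f)\bigl[1-2f_0(0)^{-1}\{\hat g_H(0)-(\hat f*\phi_{\kappa b_0})(0)\}\bigr].$$
Use $\sigma^2(\hat f)$ instead if $H$ is undefined. Truncate the result to the smallest closed interval containing $\sigma^2(\mathcal F_\eta)$. This cannot increase the error, and it makes the contribution of $\mathcal E^c$ to the risk $O(n^{-1})$.

On $\mathcal E$, for small $\eta$ and large $n$, both $b_0-\bar\tau/\kappa$ and $b(f)-\bar\tau/\kappa$ lie in $[\gamma,L^2]$, and they differ by $O(\eta)$. Since $\sup|\hat f-f|\le2\eta$, formulas (4.2) and (4.11) and Theorem 3.1 give
$$\sigma^2(\hat f)/\sigma^2(f)=1-2f_0(0)^{-1}\{(\hat f-f)*\phi_{\kappa b_0}\}(0)+O(\eta N+n^{-1/2}).$$
Writing $\Xi\equiv\hat g_H(0)-(f*\phi_{\kappa b_0})(0)$, we obtain, before truncation,
$$\tilde\sigma^2/\sigma^2(f)-1=-2f_0(0)^{-1}\Xi+O\{\eta(N+|\Xi|)+n^{-1/2}\}.$$
By (4.6), (4.8) and (4.10), the double upper limit in the theorem is at most
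$$2\{(1-2\gamma)f_0(0)\}^{-1}\bigl[\pi\{b_0-(1-2\gamma)^{-1}V_\psi(f_0)\}\bigr]^{-1/2}.$$
Letting $\gamma\downarrow0$ and $V_\psi(f_0)\to I^{-1}$ gives $C_0$.

*Lower bound.* Fix finitely many real numbers $s_l$, $l\ge1$, and smooth, compactly supported functions $\chi_l$ with $\int\chi_l=0$. Put
$$\chi(x)\equiv\sum_l\chi_l(x-s_l),\qquad\mu\equiv\frac2{f_0(0)}\int\chi\phi_{b_0},\qquad\mathcal J\equiv\frac1{f_0(0)}\sum_{l,l'}e^{Is_ls_{l'}}\int\chi_l\chi_{l'} ,$$
and suppose $\mu\ne0$. We shall show that for every $\eta>0$,
$$\liminf_{n\to\infty}\delta_n^{-2}\mathcal R(\mathcal F_\eta)\ge\mu^2/\mathcal J. \tag{4.12}$$

For $|t|\le t_0$ let $f_t(x)\equiv f_0(x)+t\delta_n\chi(x/h)$. Since $d/d^*\to\infty$, we have $\delta_nh^{-r}\to0$. Hence $f_t\in\mathcal F_\eta$ for large $n$, and $(\log f_t)''\to(\log f_0)''$ uniformly. By (4.2) and Theorem 3.1,
$$\sigma^2(f_t)/\sigma^2(f_0)=1-\delta_n\{\mu t+o(1)\}$$
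uniformly in $t$. It thus suffices to show that the minimax mean squared error for $t$ is at least $\mathcal J^{-1}$ in the limit, as $n\to\infty$ and then $t_0\to\infty$. We may restrict attention to estimators with $|\hat t|\le t_0$.

Give $t$ the prior density $p(t)\equiv t_0^{-1}\cos^2\{\pi t/(2t_0)\}$, for which $\int p'^2/p=\pi^2/t_0^2$. Independently, let $\beta$ be uniform on a large ball. The integration by parts underlying the van Trees inequality [Gill and Levit (1995)] gives
$$1=E[(\hat t-t)\{S+p'(t)/p(t)\}],\qquad S\equiv\delta_n\sum_{i=1}^n\frac{\chi(\varepsilon_i/h)}{f_t(\varepsilon_i)} . \tag{4.13}$$

We now use the freedom in $\beta$ to replace $S$ by another variable. Put $v_i\equiv x_i/\max(|x_i|^2,d/2)$, so that $|v_i|^2\le2/d$ and $0\le x_i^Tv_i\le1$. Define
$$\tilde S\equiv\delta_n\sum_{i,l}\frac{\chi_l\{\varepsilon_i/h-s_l(1-x_i^Tv_i)\}}{f_t(\varepsilon_i)}\prod_{j\ne i}\frac{f_t(\varepsilon_j+hs_lx_j^Tv_i)}{f_t(\varepsilon_j)} .$$
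Given $t$ and the design, the $(i,l)$ term of $E\{(\hat t-t)S\}$ is the average over the ball of the bounded function
$$\beta\mapsto\delta_n\int(\hat t-t)\,\chi_l\{(Y_i-x_i^T\beta)/h-s_l\}\prod_{j\ne i}f_t(Y_j-x_j^T\beta)\,dY .$$
The corresponding term for $\tilde S$ is the average of the same function at $\beta-hs_lv_i$. The shift is bounded, so for fixed $n$ the difference tends to zero as the ball expands. The law of $\tilde S$ does not depend on $\beta$. Therefore (4.13) and the Cauchy–Schwarz inequality give
$$\sup_{t,\beta}E(\hat t-t)^2\ge\Bigl\{\sup_t(E_t\tilde S^2)^{1/2}+\pi/t_0\Bigr\}^{-2}. \tag{4.14}$$

To evaluate $E_t\tilde S^2$, put
$$\begin{aligned}G(u,v)&\equiv\int\frac{f_t(x+u)f_t(x+v)}{f_t(x)}\,dx\\&=\int f_t(x+u+v)\exp\Bigl\{-\int_0^u\!\!\int_0^v(\log f_t)''(x+y+z)\,dz\,dy\Bigr\}dx .\end{aligned}$$
Thus $|\log G|\le C|uv|$. By continuity of translation in $L^1$, we also have $G=1+\{I+o(1)\}uv$ as $u,v\to0$ and $n\to\infty$, uniformly in $t$. For $j\neq i$, the variable $hx_j^Tv_i$ is, given $x_i$, normal with variance $d|v_i|^2/n\le2/n$.

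Consider first the product of the terms $(i,l)$ and $(i,l')$, and condition on $x_i$. Each $j\ne i$ contributes the factor $1+n^{-1}\{Is_ls_{l'}d|v_i|^2+o(1)\}$. In probability $d|v_i|^2\to1$, and $x_i^Tv_i=1$ with probability tending to one. On the latter event the integral over $\varepsilon_i$ is $h\{f_0(0)^{-1}\int\chi_l\chi_{l'}+o(1)\}$, and it is always $O(h)$. Since $n\delta_n^2h=1$, bounded convergence shows that these products contribute $\mathcal J+o(1)$ in all.

Consider next the terms $(1,l)$ and $(2,l')$, and condition on $x_1,x_2$. Each $j\ge3$ contributes a factor at most $1+C/n$. The integral over $\varepsilon_1$ has the form
$$\int\chi_l(x/h-s)\,\frac{f_t(x+hs_{l'}x_1^Tv_2)}{f_t(x)}\,dx,\qquad |s|\le|s_l|.$$
It is $O(h^2|x_1^Tv_2|)$, because $\int\chi_l=0$ and $f_t$ is Lipschitz and bounded below near 0. Likewise the integral over $\varepsilon_2$ is $O(h^2|x_2^Tv_1|)$. As $E(x_1^Tv_2)^2\le2/d$, all products with distinct first indices contribute $O(n^2\delta_n^2h^4/d)=O(h)$.

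Hence $E_t\tilde S^2\to\mathcal J$ uniformly in $t$, and (4.14) proves (4.12).

It remains to optimize. Work in $L^2$ of the measure $dx\,\phi_{1/I}(w)\,dw$ on the plane, and put
$$\Omega(x,w)\equiv\sum_l\chi_l(x)\exp(Is_lw-\tfrac12Is_l^2),\qquad\Phi(x,w)\equiv\phi_{s_0}(x+w).$$
Since $s_0+I^{-1}=b_0$, normal integrals give
$$\|\Omega\|^2=f_0(0)\mathcal J,\qquad\langle\Omega,\Phi\rangle=\sum_l\int\chi_l(x)\phi_{b_0}(x+s_l)\,dx=\tfrac12f_0(0)\mu,\qquad\|\Phi\|=\|\phi_{s_0}\|_2 .$$
Test functions with integral zero are dense in $L^2(dx)$, and exponentials span a dense subspace of $L^2(\phi_{1/I})$. So the functions $\Omega$ are dense, and
$$\sup\frac{\mu^2}{\mathcal J}=\frac4{f_0(0)}\sup_\Omega\frac{\langle\Omega,\Phi\rangle^2}{\|\Omega\|^2}=\frac{4\|\phi_{s_0}\|_2^2}{f_0(0)}=C_0.\qquad\square$$
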